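# Nonlinear Variational Inequalities and the Essential Angle of a Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Noor's mixed variational inequality in a real Hilbert space, with strongly monotone Lipschitz operators $T$ and $g$ and perturbations smaller than the monotonicity constant of $T$. The constants of the problem determine an angle $\Theta\in[0,\pi)$, and Noor's hypotheses force $\Theta<\pi/2$. We attach an angle $\omega(K)\in[0,\pi/2]$ to each closed convex set $K$ and prove that the solution set is nonempty and compact whenever $\Theta+\omega(K)<\pi$. Neither $K$ nor the operators are assumed compact. For finite intersections of balls $\omega(K)=0$, so no relation between the constants of $T$ and $g$ is needed. Conversely, for every bounded $K$ the conclusion fails for some affine data when $\Theta+\omega(K)>\pi$, and for ellipsoids existence itself fails. The case of equality is left open.

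*Mathematics Subject Classification.* 49J40, 47J20, 47H08.

*Key words and phrases.* Variational inequalities, operator angle, measure of noncompactness, continuation.

## 1. Introduction and Formulation

Variational inequalities give a common language for contact, obstacle and equilibrium problems. In many models the constraint acts on a transform $g(u)$ of the unknown. In the absence of compactness, the usual existence theorems then require $g$ and the governing operator to point in nearly the same direction, whatever the constraint set. We show that the alignment needed depends on the shape of that set, and we measure this dependence.

Let $H$ be a real Hilbert space, $K\subset H$ a nonempty closed convex set, and $T,A,g:H\to H$. Noor [8] considered the problem of finding $u\in H$ with $g(u)\in K$ and

$$\langle Tu-A(u),v-g(u)\rangle+b(u,v)-b(u,g(u))\ge0\qquad\text{for all }v\in K.\tag{1.1}$$

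The form $b:H\times H\to\mathbb R$ satisfies, for all $u,v,w\in H$:

(i) $b(\cdot,v)$ is linear;

(ii) $b(u,v)\le\gamma\|u\|\|v\|$;

(iii) $b(u,v)-b(u,w)\le b(u,v-w)$.

Three special cases with $A=0$ and $b=0$ are well known.

I. For $g=I$, (1.1) is the classical variational inequality.

II. For $T=I$, it is the inverse variational inequality.

III. For $g=I-\Psi$, it is the quasi variational inequality with moving set $K+\Psi(u)$.

**Definition 1.1.** Fix $0<\alpha\le\beta$, $0<\eta\le\xi$ and $\gamma,\mu\ge0$, and put $\lambda=\gamma+\mu$. Write $\Delta Tu=Tu-Tu'$, $\Delta u=u-u'$, and similarly for other maps. The data $(T,A,g,b)$ are *admissible* if (i)–(iii) hold and, for all $u,u'$,

$$\langle\Delta Tu,\Delta u\rangle\ge\alpha\|\Delta u\|^2,\qquad \langle\Delta g(u),\Delta u\rangle\ge\eta\|\Delta u\|^2,$$

and $T$, $g$, $A$ are Lipschitz with constants $\beta$, $\xi$, $\mu$ respectively. Below we abbreviate these increments to $\Delta T$, $\Delta g$.

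Applying (ii) and (iii) to both $u$ and $-u$ shows that $b(u,\cdot)$ is additive and that $|b(u,v)|\le\gamma\|u\|\|v\|$. Hence $b(u,v)=\langle Bu,v\rangle$ for a linear operator $B$ with $\|B\|\le\gamma$. Let $N_K(x)$ be the normal cone of $K$ at $x$, which is empty for $x\notin K$. Then (1.1) reads

$$-F(u)\in N_K(g(u)),\qquad F=T-A+B.\tag{1.2}$$

Forms that are really nondifferentiable are treated in Corollary 2.1.

Theorem 2.1 of [8] asserts unique solvability for admissible data under two assumptions.

**Condition M.** $(\eta/\xi)\lambda<\alpha$.

**Condition L.** $\beta\sqrt{1-2\eta+\xi^2}+\xi\lambda<\alpha$.

When $\lambda<\alpha$, define

$$\theta_T=\arccos\frac\alpha\beta,\qquad \theta_A=\arcsin\frac\lambda\beta,\qquad \theta_g=\arccos\frac\eta\xi,$$

$$\theta_F=\theta_T+\theta_A,\qquad \Theta=\theta_F+\theta_g .$$

Since $\sin\theta_A<\cos\theta_T$, we have $\theta_F<\pi/2$, and therefore $\Theta<\pi$.

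We shall see that Condition L implies $\Theta<\pi/2$. Unique solvability in that range is not claimed as new. There $F$ and $g$ form a strongly monotone pair, a property used by Pang and Yao [9] and by Le, Dao and Théra [6]. The same range results from optimizing the step size in the contraction estimate of [8]. In case III the corresponding bounds are due to Nesterov and Scrimali [7] and, for gradients, to Wachsmuth [10], who also proved them sharp for uniqueness.

In infinite dimensions no existence theorem that is uniform in $K$ can pass $\pi/2$. Ernst and Théra [3] showed that linear variational inequalities with a given operator are solvable on all bounded closed convex sets only if the operator is pseudo-monotone in the sense of Brezis. A rotation through an obtuse angle in infinitely many planes is not pseudo-monotone, and multiples of such rotations occur as $F\circ g^{-1}$ once $\Theta>\pi/2$ (Lemma 2.1). Further progress must therefore use the geometry of $K$.

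Let $\angle(x,y)\in[0,\pi]$ be the angle between nonzero vectors. It satisfies the triangle inequality. A sequence $(y_k)$ is *separated* if $\inf_{j\ne k}\|y_j-y_k\|>0$.

**Definition 1.2.** For bounded $K$, the *essential angle* $\omega(K)$ is the supremum of the numbers

$$\inf_{j\ne k}\angle(x_j-x_k,\;n_j-n_k),$$

where $(x_k)$ and $(n_k)$ are bounded separated sequences with $n_k\in N_K(x_k)$. If there are no such sequences, $\omega(K)=0$. For unbounded $K$ we set $\omega(K)=\pi/2$.

Since $N_K$ is monotone, $\omega(K)\le\pi/2$. We replace Conditions M and L by the following one.

**Condition A.** $\lambda<\alpha$ and $\Theta+\omega(K)<\pi$.

Adding operator angles is an idea found in Gustafson [5]. Combining such a separation with a homotopy is familiar from the graphical analysis of feedback systems [2]. Our continuation step is the argument for stably solvable maps of Furi, Martelli and Vignoli [4]. To our knowledge, the invariant $\omega(K)$ and the resulting threshold between $\pi/2$ and $\pi$ are new.

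## 2. Main Results

**Theorem 2.1.** *Let the data be admissible and let Condition A hold. Then the solution set of* (1.1) *is nonempty and compact in norm. If $\lambda<\alpha$ and $\Theta<\pi/2$, in particular if Condition L holds, then Condition A holds for every $K$ and the solution is unique.*

**Proof.** For $0\le t\le1$ put $F_t=(1-t)I+tF$ and $g_t=(1-t)I+tg$. Let $m=\min\{1,\alpha-\lambda,\eta\}$ and $\ell=\max\{1,\beta+\lambda,\xi\}$. These maps are strongly monotone with constant $m$ and Lipschitz with constant $\ell$, so

$$m\|\Delta u\|\le\|\Delta F_t\|,\ \|\Delta g_t\|\le\ell\|\Delta u\|.\tag{2.1}$$

We claim that, for $\Delta u\neq0$,

$$\angle(\Delta F_t,\Delta u)\le\theta_F,\qquad \angle(\Delta g_t,\Delta u)\le\theta_g.\tag{2.2}$$

Adding a positive multiple of $\Delta u$ does not increase these angles, so it suffices to take $t=1$. The second bound is then immediate. For the first, put $e=\Delta u/\|\Delta u\|$ and

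$$\Lambda(y)=\langle y,e\rangle\sin\theta_F-\|y-\langle y,e\rangle e\|\cos\theta_F .$$

This function is $1$-Lipschitz and equals $\|y\|\sin(\theta_F-\angle(y,e))$ for $y\ne0$. We have

$$\Lambda(\Delta T)\ge\big(\alpha\sin\theta_F-\sqrt{\beta^2-\alpha^2}\cos\theta_F\big)\|\Delta u\|=\beta\sin\theta_A\,\|\Delta u\|=\lambda\|\Delta u\|.$$

Since $\|\Delta F-\Delta T\|\le\lambda\|\Delta u\|$, it follows that $\Lambda(\Delta F)\ge0$. As $\angle(\Delta F,e)<\pi/2$, this proves (2.2).

(a) *Uniqueness.* Two distinct solutions satisfy $\langle\Delta F,\Delta g\rangle\le0$ by (1.2). By (2.2), $\angle(\Delta F,\Delta g)\le\Theta$, so this is impossible when $\Theta<\pi/2$.

Now assume Condition L. Since $\sqrt{1-2\eta+\xi^2}=|\xi e^{i\theta_g}-1|$,

$$\beta\xi\cos(\theta_T+\theta_g)=\alpha+\operatorname{Re}\big[\beta e^{i\theta_T}(\xi e^{i\theta_g}-1)\big]>\xi\lambda .$$

Hence $\lambda<\beta\cos(\theta_T+\theta_g)\le\alpha$ and $\sin\theta_A<\cos(\theta_T+\theta_g)$. The last inequality gives $\Theta<\pi/2$.

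(b) *Existence.* Let $P$ be the projection onto $K$ and let $X=H\times H$. For $w=(u,z)\in X$ write $x=Pz$ and $n=z-Pz$, so that $n\in N_K(x)$. Define

$$\Phi_t(w)=\big(g_t(u)-x,\;F_t(u)+n\big).$$

Then $\Phi_1(u,z)=0$ exactly when $u$ solves (1.2) and $z=g(u)-F(u)$.

*Step 1: pairs on which $\Phi_t$ is nearly constant.* Put

$$\varepsilon=\frac{\pi-\Theta-\omega(K)}3,\qquad s=\sin\varepsilon\in(0,1),\qquad c=\frac{sm}{2+4\ell}.$$

Call a pair $w\ne w'$ *degenerate* for $\Phi_t$ if $\|\Delta\Phi_t\|\le c\|\Delta w\|$. We show that a degenerate pair satisfies

$$\|\Delta x\|,\ \|\Delta n\|\ge\frac{(1-s)m}{2+4\ell}\|\Delta w\|,\qquad \angle(\Delta x,\Delta n)\ge\omega(K)+\varepsilon.\tag{2.3}$$

Write $\Delta\Phi_t=(p,q)$. Then $\Delta x=\Delta g_t-p$ and $\Delta n=q-\Delta F_t$. Since $\Delta z=\Delta x+\Delta n$,

$$\|\Delta w\|\le\|\Delta u\|+\|\Delta z\|\le(1+2\ell)\|\Delta u\|+2c\|\Delta w\|.$$

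As $c\le1/4$, this gives $\|\Delta w\|\le(2+4\ell)\|\Delta u\|$. Hence $\|p\|,\|q\|\le sm\|\Delta u\|$.

The first part of (2.3) now follows from (2.1). Also $\|p\|\le s\|\Delta g_t\|$ and $\|q\|\le s\|\Delta F_t\|$, so

$$\angle(\Delta x,\Delta g_t)\le\varepsilon,\qquad \angle(-\Delta n,\Delta F_t)\le\varepsilon .$$

By (2.2), $\angle(\Delta x,-\Delta n)\le\Theta+2\varepsilon$, which is the second part of (2.3).

*Step 2: an a priori bound.* There is $C>0$, independent of $t$, such that

$$\|w\|\le C\big(1+\|\Phi_t(w)\|\big)\qquad\text{for all }w\in X.\tag{2.4}$$

If $K$ is bounded, then $x$ is bounded. The first component of $\Phi_t(w)$ then controls $u$ by (2.1), and the second controls $z=x+n$.

If $K$ is unbounded, then $\omega(K)=\pi/2$ and (2.3) contradicts the monotonicity of $N_K$. So there are no degenerate pairs, and $c\|w\|\le\|\Phi_t(w)-\Phi_t(0)\|$.

*Step 3: a bound modulo compact sets.* For bounded $S\subset X$, let $\chi(S)$ be the infimum of the radii $r$ for which finitely many balls of radius $r$ cover $S$. This is the Hausdorff measure of noncompactness. It is monotone, subadditive, and unchanged by passing to the closed convex hull. It vanishes exactly on relatively compact sets, and a $k$-Lipschitz map of $X$ increases it by a factor of at most $k$. We claim that

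$$\chi(S)\le\frac2c\,\chi(\Phi_t(S)).\tag{2.5}$$

Let $0<r<\chi(S)$. Then $S$ contains a sequence with mutual distances at least $r$. By Ramsey's theorem, it has a subsequence in which either every pair is degenerate or no pair is.

The first alternative is impossible. For bounded $K$, (2.3) would contradict Definition 1.2, and for unbounded $K$ there are no degenerate pairs. In the second alternative the images have mutual distances at least $cr$. Thus $\chi(\Phi_t(S))\ge cr/2$, and (2.5) follows.

*Step 4: continuation.* Call $t$ *good* if $\Phi_t(w)=h(w)$ has a solution for every continuous $h:X\to X$ with relatively compact range.

The map $\Phi_0$ is a homeomorphism, with inverse $(p,q)\mapsto(p+P(q-p),\,q-p)$. Schauder's theorem applied to $\Phi_0^{-1}\circ h$ shows that $0$ is good.

We have $\Phi_{t'}=\Phi_t+(t'-t)D$, where $D(u,z)=(g(u)-u,F(u)-u)$ is $4\ell$-Lipschitz. Put $k=\min\{c/4,1/(2C)\}$. Suppose that $t$ is good and that $t<t'\le\min\{1,t+k/(4\ell)\}$. Given $h$, let $E=h-(t'-t)D$. There is $C_1$ such that

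$$\|E(w)\|\le C_1+k\|w\|,\qquad \chi(E(S))\le k\chi(S)\quad\text{for bounded }S.$$

Consider the closed convex sets $Y\ni0$ that satisfy $E(\Phi_t^{-1}(Y))\subset Y$. By (2.4), the ball of radius $2C_1+1$ about $0$ is one of them. Let $Y$ be their intersection, which has the same property, and let $S=\Phi_t^{-1}(Y)$. Both $Y$ and $S$ are bounded.

The set $\overline{\operatorname{conv}}(\{0\}\cup E(S))$ lies in $Y$ and again has this property, so it equals $Y$. By (2.5),

$$\chi(Y)=\chi(E(S))\le k\chi(S)\le\frac{2k}c\chi(Y)\le\frac12\chi(Y).$$

Therefore $Y$ is compact. Let $P_Y$ be the projection onto $Y$. Since $t$ is good, some $w$ satisfies $\Phi_t(w)=P_YE(w)$. Then $w\in S$, so $E(w)\in Y$ and $\Phi_t(w)=E(w)$. This says that $\Phi_{t'}(w)=h(w)$, so $t'$ is good.

The step length does not depend on $t$. Hence $1$ is good, and the choice $h=0$ gives a solution of (1.1).

(c) *Compactness.* The set $\Phi_1^{-1}(0)$ is closed, bounded by (2.4), and compact by (2.5). The solution set is its projection onto the first factor. ∎

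Theorem 2.1 contains the theorem of [8] and shows that Condition M is not needed there. Its proof also admits nondifferentiable terms of any size, provided that they act through a compact operator.

**Corollary 2.1.** *Let the data be admissible, let $K$ be bounded, and let Condition A hold. Let $\Gamma$ be a compact linear operator from $H$ into a Hilbert space $H_1$. Let $j:H\times H_1\to\mathbb R$ be continuous, with $j(u,\cdot)$ convex and Lipschitz, uniformly for $u$ in bounded sets. Then* (1.1) *has a solution when $b(u,v)$ is replaced by $b(u,v)+j(u,\Gamma v)$.*

**Proof.** The map $g$ is a bi-Lipschitz bijection, so $g^{-1}(K)$ is bounded. With $x=Pz$, define

$$\mathcal H(u,z)=\big\{(0,-\Gamma^*\zeta):\ \zeta\in\partial j(g^{-1}(x),\cdot)(\Gamma x)\big\}.$$

The subgradients $\zeta$ are bounded, so the values of $\mathcal H$ are nonempty convex subsets of one compact set. The subgradient inequality survives strong limits in $x$ and weak limits in $\zeta$. Hence $\mathcal H$ has closed graph and is upper semicontinuous.

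Cellina's approximate selection theorem [1, §1.12] gives continuous maps $h_k$ with values in the convex hull of the range of $\mathcal H$ and with graphs within $1/k$ of the graph of $\mathcal H$. By Step 4 there are $w_k$ with $\Phi_1(w_k)=h_k(w_k)$. By (2.4) and (2.5), a subsequence converges to some $w$, and $\Phi_1(w)\in\mathcal H(w)$.

Thus $g(u)=x$ and $-F(u)-\Gamma^*\zeta\in N_K(x)$ for some $\zeta\in\partial j(u,\cdot)(\Gamma x)$. The subgradient inequality gives the assertion. ∎

We next estimate the essential angle for sets given by inequalities.

**Theorem 2.2.** *Let $K=\{x:\phi_i(x)\le0,\ i=1,\dots,r\}$ be bounded, where the $\phi_i$ are convex and continuously differentiable and are all negative at some point $\bar x$. Let $\kappa\ge1$. Suppose that $\nabla\phi_i=\nabla\psi_i+C_i$, where $C_i$ maps bounded sets to relatively compact sets, and $\nabla\psi_i$ is strongly monotone with constant $a_i\ge0$ and Lipschitz with constant $\kappa a_i$. Then*

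$$\omega(K)\le\arcsin\frac{\kappa-1}{\kappa+1}.$$

*In particular, $\omega(K)=0$ for every nonempty finite intersection of closed balls.*

**Proof.** Let $(x_k)$ and $(n_k)$ be as in Definition 1.2. By Slater's condition,

$$n_k=\sum_i\tau_{ik}\nabla\phi_i(x_k),\qquad \tau_{ik}\ge0,\qquad \tau_{ik}\phi_i(x_k)=0.$$

Convexity gives $\sum_i\tau_{ik}|\phi_i(\bar x)|\le\langle n_k,x_k-\bar x\rangle$, so the multipliers are bounded. Pass to a subsequence along which $\tau_{ik}\to\tau_i$ and each $C_i(x_k)$ converges. With $\psi=\sum\tau_i\psi_i$ and $a=\sum\tau_ia_i$,

$$n_j-n_k-\big(\nabla\psi(x_j)-\nabla\psi(x_k)\big)\to0\qquad(j,k\to\infty).\tag{2.6}$$

Since $(n_k)$ is separated, $a>0$. The gradient $\nabla\psi$ is $a$-strongly monotone and $\kappa a$-Lipschitz. The standard inequality for such gradients [10, Lemma 3.4] gives

$$\langle\Delta\nabla\psi,\Delta x\rangle\ge\frac{\kappa a^2\|\Delta x\|^2+\|\Delta\nabla\psi\|^2}{(1+\kappa)a}\ge\frac{2\sqrt\kappa}{1+\kappa}\|\Delta x\|\,\|\Delta\nabla\psi\|.$$

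So $\angle(\Delta x,\Delta\nabla\psi)\le\arcsin\frac{\kappa-1}{\kappa+1}$. By (2.6) and separation, the angle between $n_j-n_k$ and $\nabla\psi(x_j)-\nabla\psi(x_k)$ tends to zero. This proves the bound.

For balls take $\kappa=1$. If Slater's condition fails, strict convexity shows that the intersection is a single point. ∎

To show that the threshold cannot be raised, we use rotations. Given a finite or infinite orthonormal family $e_1,e_1',e_2,e_2',\dots$, let $R_\theta$ rotate each plane $\operatorname{span}\{e_i,e_i'\}$ through $\theta$ and fix the orthogonal complement of these planes.

**Lemma 2.1.** *Let $\lambda<\alpha$ and $\pi/2\le\varphi<\Theta$. There is $\varepsilon_0>0$, independent of the orthonormal family, with the following property. For every linear $M$ with $\|M-R_\varphi\|\le\varepsilon_0$ and every $f\in H$, there are affine admissible data, with $g$ a linear isomorphism, such that $u$ solves* (1.1) *if and only if $x=g(u)$ satisfies*

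$$f-Mx\in N_K(x).\tag{2.7}$$

**Proof.** Put $\theta'=\varphi-\theta_F\in(0,\theta_g)$, and choose $\xi'$ with $\eta/\cos\theta'<\xi'<\xi$. Let $g=\xi'M^{-1}R_{\theta_F}$. For $M=R_\varphi$ this is $\xi'R_{-\theta'}$, which satisfies both requirements on $g$ strictly. So $g$ satisfies them whenever $\varepsilon_0$ is small.

Let $W=\beta\cos\theta_A\,R_{\theta_F}-\beta R_{\theta_T}$. Its norm is $\beta\sin\theta_A=\lambda$ on the planes, and at most $\beta(1-\cos\theta_A)\le\lambda$ on their complement. With $\rho=\beta\cos\theta_A/\xi'$, set

$$Tu=\beta R_{\theta_T}u-\rho f,\qquad A=-\frac\mu\lambda W,\qquad b(u,v)=\frac\gamma\lambda\langle Wu,v\rangle,$$

taking $A=0$ and $b=0$ if $\lambda=0$. These data are admissible, and $F(u)=\rho(Mg(u)-f)$. Since $N_K(x)$ is a cone, (1.2) becomes (2.7). ∎

**Theorem 2.3.** *Fix the constants of Definition 1.1, with $\lambda<\alpha$.*

(a) *If $K$ is bounded and $\Theta+\omega(K)>\pi$, there are affine admissible data whose solution set is not compact.*

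(b) *Let $\dim H=\infty$ and $K=\{x:\langle Qx,x\rangle\le1\}$, where $Q$ is bounded, self-adjoint and coercive. Let $a_-$ and $a_+$ be the least and greatest points of the essential spectrum of $Q$. Then*

$$\omega(K)=\arcsin\frac{a_+-a_-}{a_++a_-}.$$

*If $\Theta+\omega(K)>\pi$, there are affine admissible data for which* (1.1) *has no solution.*

(c) *If $\dim H\ge2$, $K$ is neither a point nor $H$, and $\Theta>\pi/2$, there are affine admissible data with at least two solutions.*

**Proof.** (a) Choose sequences as in Definition 1.2 whose angles have infimum greater than $\pi-\Theta$. After passing to a subsequence, $x_k\rightharpoonup x$, $n_k\rightharpoonup n$, and

$$\|x_k-x\|\to a,\qquad \|n_k-n\|\to a',\qquad \langle x_k-x,n_k-n\rangle\to d.$$

Let first $k$ and then $j$ tend to infinity. The quantities $\|x_j-x_k\|^2$, $\|n_j-n_k\|^2$ and $\langle x_j-x_k,n_j-n_k\rangle$ tend to $2a^2$, $2a'^2$ and $2d$. Hence $a,a'>0$ and $d=-aa'\cos\varphi$ with $\pi/2\le\varphi<\Theta$. Put

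$$y_k=\frac{x_k-x}a,\qquad z_k=-\frac{n_k-n}{a'},\qquad y_k'=\frac{z_k-y_k\cos\varphi}{\sin\varphi}.$$

The sequences $(y_k)$ and $(y_k')$ are weakly null, their norms tend to $1$, and $\langle y_k,y_k'\rangle\to0$.

Fix $\delta>0$. Choose $k_1<k_2<\cdots$ inductively, and apply the Gram–Schmidt process to $y_{k_1},y'_{k_1},y_{k_2},y'_{k_2},\dots$. At stage $i$ the corrections tend to zero as $k_i\to\infty$. So we can obtain an orthonormal family with

$$\|y_{k_i}-e_i\|+\|z_{k_i}-R_\varphi e_i\|\le2^{-i}\delta .$$

Define

$$U=I+\sum_i\langle\cdot,e_i\rangle(y_{k_i}-e_i),\qquad V=R_\varphi+\sum_i\langle\cdot,e_i\rangle(z_{k_i}-R_\varphi e_i).$$

Then $\|U-I\|\le\delta$ and $\|V-R_\varphi\|\le\delta$. For small $\delta$, the operator $M=VU^{-1}$ satisfies $\|M-R_\varphi\|\le\varepsilon_0$ and $My_{k_i}=z_{k_i}$. With $f=Mx+(a/a')n$,

$$f-Mx_{k_i}=(a/a')\,n_{k_i}\in N_K(x_{k_i}).$$

By Lemma 2.1, the solution set contains the separated sequence $g^{-1}(x_{k_i})$.

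(b) Put $\omega_Q=\arcsin\frac{a_+-a_-}{a_++a_-}$. Truncating the spectrum of $Q$ to $[a_-,a_+]$ changes $Q$ by a compact operator, so Theorem 2.2 gives $\omega(K)\le\omega_Q$.

We construct unsolvable data whenever $\Theta>\pi-\omega_Q$. Since suitable constants realize every value of $\Theta$ in $[0,\pi)$, Theorem 2.1 then also gives $\omega(K)\ge\omega_Q$. We may assume $a_-<a_+$. Put $\varphi=\pi-\omega_Q$ and $k=\sqrt{a_-/a_+}$, so that $\cos\varphi=-2/(k+k^{-1})$.

For small $\varepsilon>0$, obtain $Q_0$ from $Q$ by replacing it with $a_\pm I$ on the spectral subspaces of $(a_\pm-\varepsilon,a_\pm+\varepsilon)$. Both subspaces are infinite dimensional. With $J=(1-\varepsilon,1+\varepsilon)$, we can therefore write

$$H=\mathbb Re_0\oplus L^2(J;\mathbb R^2)\oplus H'.$$

This orthogonal sum reduces $Q_0$, the unit vector $e_0$ satisfies $Q_0e_0=a_-e_0$, and $Q_0=\operatorname{diag}(a_-,a_+)$ on the middle summand.

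Let $R_\varphi$ act pointwise on the middle summand. Define $(M_0x)(t)=tR_\varphi x(t)$ there, and $M_0=I$ on the other summands. The self-adjoint operator $U=Q_0^{-1/2}Q^{1/2}$ maps $K$ onto $K_0=\{x:\langle Q_0x,x\rangle\le1\}$, and $\|U-I\|\to0$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that $M=UM_0U$ is within $\varepsilon_0$ of $R_\varphi$.

Since $N_K(x)=UN_{K_0}(Ux)$, problem (2.7) with $f=Uf_0$ is equivalent to the same problem for $(M_0,f_0,K_0)$. A solution $x\in K_0$ of the latter satisfies

$$\Big(M_0+\frac{\sigma}{\sqrt{a_-a_+}}Q_0\Big)x=f_0\tag{2.8}$$

for some $\sigma\ge0$, with $\langle Q_0x,x\rangle=1$ if $\sigma>0$.

Let $d(t)$ be the distance from $t$ to the endpoints of $J$. For $\delta>0$, let $f_0$ have components

$$\frac{1+k}{\sqrt{a_-}}\,e_0,\qquad \delta\,d(t)^2\,(1,0),\qquad 0.$$

The $H'$ component of $x$ then vanishes. The $e_0$ component contributes $\big(\frac{1+k}{1+\sigma k}\big)^2$ to $\langle Q_0x,x\rangle$. Since

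$$\det\big(tR_\varphi+\sigma\operatorname{diag}(k,k^{-1})\big)=(t-\sigma)^2,$$

the middle component is

$$x(t)=\frac{\delta\,d(t)^2}{(t-\sigma)^2}\,\big(t\cos\varphi+\sigma/k,\ -t\sin\varphi\big).$$

There are three cases.

- If $\sigma\le1-\varepsilon$, the $e_0$ contribution exceeds $1$, so $x\notin K_0$.
- If $\sigma\in J$, the function $x(\cdot)$ is not square integrable.
- If $\sigma\ge1+\varepsilon$, then $d(t)\le\sigma-t$, and so $|x(t)|\le C'\delta$ with $C'$ independent of $\sigma$ and $\delta$. For small $\delta$,
$$\langle Q_0x,x\rangle\le\Big(\frac{1+k}{1+k+\varepsilon k}\Big)^2+2\varepsilon a_+C'^2\delta^2<1,$$
which contradicts $\sigma>0$.

Thus there is no solution, and Lemma 2.1 supplies the data.

(c) We first find $x\ne y$ in $K$ and $0\ne n\in N_K(x)$ with $\angle(x-y,n)>\pi-\Theta$. If there were none, we would have

$$\langle n,x-y\rangle\ge|\cos\Theta|\,\|n\|\,\|x-y\|\qquad\text{for all }x,y\in K,\ n\in N_K(x).$$

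Each set $N_K(x)\setminus\{0\}$ would then be both open and closed in the connected set $H\setminus\{0\}$. Since $K\neq H$, one of these sets is nonempty. This would force $N_K(x)=H$ and $K=\{x\}$, a contradiction.

Put $\varphi=\pi-\angle(x-y,n)\in[\pi/2,\Theta)$. Orient the plane spanned by $x-y$ and $n$ so that $R_\varphi(x-y)$ is a negative multiple of $n$. Both $x$ and $y$ then solve (2.7) with $M=R_\varphi$ and $f=My$. ∎

Theorems 2.1 and 2.3(a) give the following characterization.

**Corollary 2.2.** *For bounded $K$, the following are equivalent.*

1. *The solution set of* (1.1) *is nonempty and compact for all constants with $\gamma+\mu<\alpha$ and all admissible data.*
2. *$\omega(K)=0$.*

**Remark 2.1.** The other restrictions in Theorem 2.1 have simple explanations.

- If $\lambda\ge\alpha$, admissible data with $F=0$ exist. The solution set is then $g^{-1}(K)$, which is not compact unless $K$ is.
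- The value $\pi/2$ cannot be lowered for all unbounded sets at once. If $K=\mathbb Re_1$, $M=R_{\pi/2}$ and $f=e_1$, then (2.7) has no solution.
- Some bounded sets allow no gain. For $K=\{v\in L^2(0,2):|v|\le1\}$, let $r_k$ be the Rademacher functions, extended periodically. Take $x_k=r_k$, $n_k=0$ on $(0,1)$, and $x_k=1$, $n_k=1+r_k$ on $(1,2)$. This gives $\omega(K)=\pi/2$.

**Remark 2.2.** For strongly monotone Lipschitz $F$ and $g$, the existence proof uses $\theta_F$ and $\theta_g$ only through (2.2). They may therefore be replaced by any valid bounds for those angles.

In case III, let $\Psi$ have Lipschitz constant $L<1$. Then $\angle(\Delta g,\Delta u)\le\arcsin L$, and a solution exists whenever

$$\arccos(\alpha/\beta)+\arcsin L+\omega(K)<\pi .$$

For $\omega(K)=\pi/2$ this is the bound $L<\alpha/\beta$ of [7]. For a moving finite intersection of balls, every $L<1$ is allowed. If $T$ is a gradient, $\alpha/\beta$ may be replaced by $2\sqrt{\alpha\beta}/(\alpha+\beta)$, which extends the existence part of the result in [10] in the same way.

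**Remark 2.3.** When $\lambda<\alpha$ and $K$ is a ball with centre $x_0$ and radius $r>0$, a solution can be computed by the classical search for a Lagrange multiplier. For $\tau\ge0$, the auxiliary equation

$$F(w)+\tau(g(w)-x_0)=0\tag{2.9}$$

is Lipschitz and strongly monotone with constant $\alpha-\lambda+\tau\eta$. It therefore has a unique solution $w_\tau$. With $\bar u=g^{-1}(x_0)$, strong monotonicity gives

$$\|g(w_\tau)-x_0\|\le\frac{\xi\|F(\bar u)\|}{\alpha-\lambda+\tau\eta},\qquad \|w_\tau-w_\sigma\|\le\frac{\xi\|F(\bar u)\|}{(\alpha-\lambda)^2}\,|\tau-\sigma|.\tag{2.10}$$

**Algorithm 2.1.**

(a) If $g(w_0)\in K$, return $w_0$. Otherwise start from the interval $[0,\ \xi\|F(\bar u)\|/(\eta r)]$.

(b) Solve (2.9) at the midpoint $\tau$ of the current interval.

(c) Keep the left half if $g(w_\tau)\in K$ and the right half otherwise, and repeat (b).

By (2.10), $g(w_\tau)$ stays outside $K$ at the left endpoint and in $K$ at the right endpoint. The intervals shrink to a point $\tau^*$ with $\|g(w_{\tau^*})-x_0\|=r$. So $w_{\tau^*}$ solves (1.1), and the error after $n$ steps is $O(2^{-n})$.

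Three questions remain open. We have not settled the case $\Theta+\omega(K)=\pi$. We have not determined the existence threshold of each individual unbounded set. Finally, for a general bounded set, Theorem 2.3(a) shows only that compactness of the solution set fails beyond the threshold; failure of existence is proved here for ellipsoids.
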